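# Exact power limits for tests of a Pareto-type tail under random right-truncation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mancer, Necir and Benchaira (2021) proposed their semiparametric tail process as a basis for testing whether randomly right-truncated data are heavy-tailed. We determine how much any test of this hypothesis can achieve when the truncation law is of Pareto type. Tests must keep asymptotic level $\alpha$ uniformly over the laws that are exactly Pareto in the range of the $k$ largest observations, where $k=k_n$ satisfies mild growth conditions. They are judged by the smallest limit superior of their power over all continuous laws that are not of Pareto type. If the null tail index ranges over a bounded interval, the best value is $1$ or $\alpha$ according as $\sum 1/(n\sqrt{k_n})$ converges or diverges. For complete data this holds with no bound on the index. Under truncation, removing the bound moves the critical size of $k$ from $\log^2n$ to $\log^4n$: if $\sqrt{k_n}/\log^2n\to\kappa$, the best value is exactly $\Phi(\kappa-z_\alpha)$. These limits apply even when the truncation law is known.

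**Keywords:** Goodness-of-fit; Maximin power; Random truncation; Regular variation; Super-heavy tails.

## 1. Introduction

Let $\mathbf X$ and $\mathbf Y$ be independent positive random variables with continuous distribution functions (df's) $\mathbf F$ and $\mathbf G$. Under random right-truncation, a copy of $(\mathbf X,\mathbf Y)$ is recorded only if $\mathbf X\le\mathbf Y$, an event of probability $p>0$. The number of lost copies is unknown. We condition on the number $n$ of recorded pairs $(X_i,Y_i)$, which are then independent copies of a pair $(X,Y)$. The df of $X$ is
$$F^*(x)=p^{-1}\int_0^x\overline{\mathbf G}\,d\mathbf F,\qquad \overline{\mathbf G}:=1-\mathbf G .$$
Complete data correspond to $\overline{\mathbf G}\equiv1$. We write $\varphi\in\mathcal{RV}(-a)$ if $\varphi(tx)/\varphi(t)\to x^{-a}$ as $t\to\infty$, for all $x>0$. A df is *of Pareto type* if its tail belongs to $\mathcal{RV}(-a)$ for some $0<a<\infty$. The usual hypothesis for truncated extremes is
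$$\overline{\mathbf F}\in\mathcal{RV}(-1/\gamma_1)\quad\text{and}\quad\overline{\mathbf G}\in\mathcal{RV}(-1/\gamma_2)\quad\text{for some }0<\gamma_1,\gamma_2<\infty. \tag{1.1}$$

Under (1.1), nonparametric estimators of $\gamma_1$ were given by Gardes and Stupfler (2015), Worms and Worms (2016) and Benchaira et al. (2016). Mancer et al. (2021) assumed a parametric model $\mathbf G=\mathbf G_\theta$. They used the estimator $\mathbf F_n$ of Wang (1989), whose mass at $X_i$ is proportional to $1/\overline{\mathbf G}_{\widehat\theta}(X_i)$, to define
$$\widehat\gamma_1:=\int_1^\infty\frac{\overline{\mathbf F}_n(xX_{n-k:n})}{\overline{\mathbf F}_n(X_{n-k:n})}\frac{dx}{x},\qquad 
\mathbf D_n(x;\gamma_1):=\sqrt k\left(\frac{\overline{\mathbf F}_n(xX_{n-k:n})}{\overline{\mathbf F}_n(X_{n-k:n})}-x^{-1/\gamma_1}\right).$$
Their first theorem is a Gaussian approximation to $\mathbf D_n$, under a second-order condition and the restriction $\gamma_1<\gamma_2$. They suggested using it to test (1.1) against its negation, through the Kolmogorov–Smirnov and Cramér–von Mises statistics
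$$KS_n:=\sup_{x>1}|\mathbf D_n(x;\widehat\gamma_1)|,\qquad CM_n:=\int_1^\infty\mathbf D_n^2(x;\widehat\gamma_1)\,d\big(1-x^{-1/\widehat\gamma_1}\big), \tag{1.2}$$
and left the study of these tests open.

For complete data, Dietrich et al. (2002) and Drees et al. (2006) derived null distributions for tests of the extreme value condition. Koning and Peng (2008) compared tests of a heavy tail by Bahadur efficiency and simulation. Fraga Alves et al. (2009) separated heavy from slowly varying tails within a class of extended regular variation. Carpentier and Kim (2014) obtained separation rates for testing the second-order exponent. Even for complete data, we know of no result that says for which $k$ a test can detect *every* departure from regular variation.

We answer this question with matching lower and upper bounds. The heuristic is that $k$ observations reveal a drift of order $k^{-1/2}$ in the local tail index per unit of $\log x$, while the logarithm of the threshold grows like $\log n$. The total drift that can go unnoticed is thus of order $\sum1/(n\sqrt{k_n})$. Truncation adds a second obstacle, because it can turn a slowly varying $\overline{\mathbf F}$ into an observed tail of Pareto type. Such an alternative remains visible only because $\mathbf F$ has finite mass. This forces a curvature of order $(\log x)^{-2}$, which yields the rate $\log^4n$ and the exact constant.

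Several ingredients are borrowed. Lower bounds obtained by altering a tail above a moving threshold go back to Hall and Welsh (1984); see also Drees (2001). A tail index that depends on the threshold is the idea of penultimate approximation (Gomes and de Haan, 1999). Conditioning on rectangles to eliminate $\mathbf G$ underlies the estimator of Lynden-Bell (1971). The statistic of Greenwood (1946) was used for extremes by Hasofer and Wang (1992).

Section 2 states the results and Section 3 illustrates them. The proofs are in Section 4, Section 5 concludes, and the Appendix contains two deterministic lemmas.

## 2. Main results

We use the following assumptions.

- **[A1]** $\overline{\mathbf G}\in\mathcal{RV}(-1/\gamma_2)$ with $0<\gamma_2<\infty$.
- **[A2]** The positive integers $k_n$ are nondecreasing, $k_n\to\infty$, $k_{n+1}/k_n\to1$, and $k_n=O(n^{1-\delta})$ for some $\delta>0$.

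Fix $\mathbf G$, a level $0<\alpha<1$, and an interval $I\subset(0,\infty)$ with nonempty interior. Let $\mathcal N_n(I)$ be the set of continuous df's $\mathbf F$ such that, for some $u>0$ and $\gamma_1\in I$,
$$n\overline{F^*}(u)\ge k_n\qquad\text{and}\qquad\overline{\mathbf F}(x)=\overline{\mathbf F}(u)(x/u)^{-1/\gamma_1}\quad\text{for }x\ge u. \tag{2.1}$$
For these laws the Pareto approximation at sample fraction $k$ is exact. Let $\mathcal T(k,I)$ be the set of sequences of possibly randomized tests $\phi_n$ with
$$\limsup_{n\to\infty}\ \sup_{\mathbf F\in\mathcal N_n(I)}\mathbf E_{\mathbf F}\phi_n\le\alpha .$$
The tests may use all $n$ pairs and the df $\mathbf G$ itself. Let $\mathcal A$ be the set of all continuous df's on $(0,\infty)$ that are not of Pareto type. The maximin power is
$$\Pi(k,I):=\sup_{(\phi_n)\in\mathcal T(k,I)}\ \inf_{\mathbf F\in\mathcal A}\ \limsup_{n\to\infty}\mathbf E_{\mathbf F}\phi_n .$$
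The constant test gives $\Pi\ge\alpha$. With a limit inferior in place of the limit superior, the value would always be $\alpha$ (see Section 3).

The first theorem covers the range $I=(0,\gamma_2)$ of Mancer et al. (2021).

**Theorem 2.1.** *Assume [A2]. Suppose either that [A1] holds and $I$ is bounded, or that the data are complete. If*
$$\sum_n\frac1{n\sqrt{k_n}}<\infty, \tag{2.2}$$
*then $\Pi(k,I)=1$, and this value is attained by a test that does not depend on $\mathbf G$.*

*If (2.2) fails, then $\Pi(k,I)=\alpha$. More precisely, there are a fixed $\mathbf F\in\mathcal A$ and df's $\mathbf F^{(n)}\in\mathcal N_n(I)$ such that the total variation distance between the laws of the two samples of size $n$ tends to zero. If $\inf I=0$, one can choose $\mathbf F$ with all moments finite.*

The next theorem gives the exact price of admitting all tail indices under truncation. Let $\Phi$ be the standard normal df and $z_\alpha:=\Phi^{-1}(1-\alpha)$.

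**Theorem 2.2.** *Assume [A1], [A2] and $\sqrt{k_n}/\log^2n\to\kappa\in[0,\infty]$. Then*
$$\Pi\big(k,(0,\infty)\big)=\Phi(\kappa-z_\alpha). \tag{2.3}$$
*Moreover:*

*(i) If $\kappa=\infty$, the value $1$ is attained by a test that does not depend on $\mathbf G$.*

*(ii) If $\kappa<\infty$ and $\overline{\mathbf F}(x)=(\log x)^{-\xi}$ for $x\ge e$, with $\xi>0$, then every $(\phi_n)\in\mathcal T(k,(0,\infty))$ satisfies*
$$\limsup_{n\to\infty}\mathbf E_{\mathbf F}\phi_n\le\Phi\big((1+\xi)\kappa-z_\alpha\big).$$

*(iii) If $\kappa<\infty$ and $\overline{\mathbf G}(y)=Cy^{-1/\gamma_2}(1+O(y^{-\delta'}))$ for some $C,\delta'>0$, the value (2.3) is approached by tests that do not depend on $\mathbf G$.*

For the joint hypothesis (1.1), with both df's unknown, we get the following.

**Corollary 2.1.** *Assume [A2] and $k_n/\log^4n\to\infty$. There is a sequence of tests, depending on neither df, with two properties.*

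*(a) Its asymptotic level is at most $\alpha$, uniformly over the pairs for which $\mathbf F\in\mathcal N_n((0,\infty))$ and $\mathbf G$ is exactly Pareto beyond some $u'$ with $n\mathbf P(Y>u')\ge k_n$.*

*(b) Its power has limit superior $1$ at every pair of continuous df's with $p>0$ that violates (1.1).*

*No such sequence exists if $k_n=O(\log^4n)$.*

Finally, we return to the statistics (1.2), for which we need one more assumption.

- **[A3]** $\mathbf G=\mathbf G_\theta$ and $\widehat\theta-\theta=O_{\mathbf P}(n^{-1/2})$. For $\theta'$ near $\theta$ and all $y>0$,
$$|\log\overline{\mathbf G}_{\theta'}(y)-\log\overline{\mathbf G}_\theta(y)|\le C\|\theta'-\theta\|\log(2+y).$$

The last inequality holds in the Burr and Fréchet families.

**Theorem 2.3.** *Let $\mathbf F\in\mathcal A$, and assume [A1]–[A3] and (2.2). Then, for every $0<K<\infty$,*
$$\liminf_{n\to\infty}\mathbf P\big(CM_n\le K,\ \widehat\gamma_1\le K\big)=0,$$
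*and the same holds for $KS_n$.*

Thus under (2.2) either statistic, used with bounded critical values and a bound on $\widehat\gamma_1$, has power with limit superior $1$ at every such alternative. When (2.2) fails, Theorem 2.1 shows that no calibration belonging to $\mathcal T(k,I)$ can achieve this on all of $\mathcal A$.

## 3. Examples and comments

For $k_n=\lceil c(\log n)^a\rceil$, the values of $\Pi$ are as follows.

| | $0<a\le2$ | $2<a<4$ | $a=4$ | $a>4$ |
|---|---|---|---|---|
| Complete data, all $\gamma_1$ | $\alpha$ | $1$ | $1$ | $1$ |
| Truncated data, $\gamma_1<\gamma_2$ | $\alpha$ | $1$ | $1$ | $1$ |
| Truncated data, all $\gamma_1$ | $\alpha$ | $\alpha$ | $\Phi(\sqrt c-z_\alpha)$ | $1$ |

The last row depends on neither $\gamma_2$ nor $p$. An arbitrarily small truncation probability is enough to double the critical exponent.

**Level at the usual models.** Suppose that $k_n=n^{o(1)}$ and that $\mathbf F$ has density $Cx^{-1-1/\gamma_1}(1+O(x^{-\delta'}))$ with $\gamma_1\in I$, as Burr and Fréchet laws do. Choose $u_n$ with $n\overline{F^*}(u_n)=2k_n$; under [A1], it exceeds a positive power of $n$. Replace the density beyond $u_n$ by its leading term and renormalize. For large $n$ the new law is in $\mathcal N_n(I)$, and the law of the sample changes by $O(k_nu_n^{-\delta'})=o(1)$ in total variation. Hence every member of $\mathcal T(k,I)$ has asymptotic level at most $\alpha$ at $\mathbf F$.

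**The limit superior is needed.** Build $\mathbf F$ from Pareto pieces on intervals $[u_j,u_{j+1}]$, with $u_{j+1}\ge2u_j$, alternating between two indices in $I$. Then $\mathbf F\in\mathcal A$. Let $\mathbf H_j$ be the df obtained by continuing the $j$th piece forever. Given $u_j$, choose $n_j\ge j$ with $\mathbf H_j\in\mathcal N_{n_j}(I)$, and then $u_{j+1}$ with $n_j\overline{\mathbf H}_j(u_{j+1})\le1/j$. Samples of size $n_j$ from $\mathbf F$ and $\mathbf H_j$ are at total variation distance $O(1/j)$. So $\liminf\mathbf E_{\mathbf F}\phi_n\le\alpha$ for every member of $\mathcal T(k,I)$.

## 4. Proof of Theorems

The letters $c,C$ denote positive constants that may depend on the fixed df's. We work on the logarithmic scale. Let $\mu$ and $\nu$ be the laws of $\log\mathbf X$ and $\log X$, with tails $\overline\mu$ and $\overline\nu$. Put
$$\beta:=1/\gamma_2,\qquad w(t):=\overline{\mathbf G}(e^t),\qquad w_t(s):=\frac{w(t+s)}{w(t)},\qquad e_a(s):=\int_0^se^{-av}dv .$$
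Then $d\nu=p^{-1}w\,d\mu$. Under [A1], $\omega:=\inf_{t\in\mathbb R}w_t(1)$ is positive. For complete data, $w\equiv1$ and $\omega=p=1$. Under [A1], Potter's inequalities (de Haan and Ferreira, 2006, Proposition B.1.9) give, for each $0<\eta<1$, a number $t_\eta$ such that
$$(1-\eta)e^{-(\beta+\eta)s}\le w_t(s)\le(1+\eta)e^{-(\beta-\eta)s},\qquad t\ge t_\eta,\ s\ge0. \tag{4.1}$$

Let $Q_t$ be the law of $(S,T):=(\log X-t,\log Y-t)$ given $\log X>t$. Under $Q_t$, the survival function of $T-S$ given $S$ is $w_{t+S}$. The law of $t+S$ given $T$ is $\mu$ conditioned on $(t,t+T]$. Define
$$M_t(s):=\mathbf E_{Q_t}\frac{\mathbf 1(S\le s)}{w_t(S)}=\frac{w(t)\,\mu(t,t+s]}{p\,\overline\nu(t)}. \tag{4.2}$$

Two standard facts are used throughout. First, let $\tau=\log X_{n-\ell:n}$ with $\ell\to\infty$ and $\ell/n\to0$. Then $\overline\nu(\tau)$ is a uniform order statistic, so
$$n\overline\nu(\tau)/\ell=1+O_{\mathbf P}(\ell^{-1/2}). \tag{4.3}$$
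Given $\tau=t$, the $\ell$ pairs above this threshold yield an i.i.d. sample $(S_i,T_i)$ from $Q_t$. Second, the empirical df $\widehat H$ of $m$ independent observations from $H$ satisfies the DKW inequality $\mathbf P(\sup|\widehat H-H|>x)\le2e^{-2mx^2}$ (Massart, 1990).

### 4.1. Proof of Theorem 2.1

**The divergent case.** Take $\gamma_-<\gamma_+$ in $I$ and put $c_0:=\delta/\{2+2\gamma_+\log(1/\omega)\}$. For $v\ge0$, define
$$\epsilon_0(v):=k_{\lceil\exp(v/c_0)\rceil}^{-1/2},\qquad\epsilon(v):=\frac{\epsilon_0(v)}{1+\int_0^v\epsilon_0}.$$
Since (2.2) fails, both functions decrease to zero and have infinite integrals, and $\epsilon=o(\epsilon_0)$.

Let $V$ be standard exponential and set $\log\mathbf X=q(V)$, where $q(v):=\int_0^v\zeta$. Here $0<\zeta\le\gamma_+$, and $\log\zeta$ is Lipschitz with $|(\log\zeta)'|\le\epsilon$ almost everywhere. We use one of two choices.

- Since $\int\epsilon=\infty$, we can let $\zeta$ travel between $\gamma_-$ and $\gamma_+$ infinitely often, resting for one unit of time at each end. Then $q(v+1)-q(v)$ has no limit. The tail quantile function is therefore not regularly varying, and $\mathbf F\in\mathcal A$.
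- If $\inf I=0$, we can take $\zeta(v)=\gamma_+/(1+\int_0^v\epsilon_0)$. Then $q(v)=o(v)$, so all moments of $\mathbf X$ are finite, and again $\mathbf F\in\mathcal A$.

Put $A:=1/\{\omega(1-e^{-1/\gamma_+})\}$. For large $n$, define $v_n$ and $t_n:=q(v_n)$ by
$$n\,e^{-v_n}w(t_n)=Ak_n .$$
We have $w(t_n)\ge w(0)\omega^{1+\gamma_+v_n}$, so [A2] gives $v_n\ge c_0\log n$ for large $n$. Therefore $k_n\epsilon(v_n)^2\to0$.

Let $\mathbf F^{(n)}$ agree with $\mathbf F$ up to $e^{t_n}$ and be Pareto with index $\zeta(v_n)\in I$ beyond. Denote its measures by $\mu_n$ and $\nu_n$. Then
$$n\overline\nu_n(t_n)\ge n\,w(t_n+1)\,\mu_n(t_n,t_n+1]\ge k_n,$$
so $\mathbf F^{(n)}\in\mathcal N_n(I)$.

Write $\varrho(v):=\zeta(v_n+v)/\zeta(v_n)$, so that $|\log\varrho(v)|\le\epsilon(v_n)v$. Conditioned on $(t_n,\infty)$, the measures $\mu$ and $\mu_n$ have Kullback–Leibler divergence
$$\mathbf E\Big[\int_0^V\varrho-V-\log\varrho(V)\Big]=\mathbf E\big[\varrho(V)-1-\log\varrho(V)\big]\le C\epsilon(v_n)^2 .$$
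This divergence bounds the squared Hellinger distance. As $w$ is nonincreasing,
$$\int w\,\big(\sqrt{d\mu}-\sqrt{d\mu_n}\big)^2\le Cw(t_n)e^{-v_n}\epsilon(v_n)^2=o(1/n).$$
The inequality $\big\|f/\|f\|-g/\|g\|\big\|\le2\|f-g\|/\|f\|$ in $L^2$ now gives $\int(\sqrt{d\nu}-\sqrt{d\nu_n})^2=o(1/n)$. The law of $Y$ given $X$ is the same in both models. The total variation distance between the samples therefore tends to zero, and $\Pi=\alpha$.

**The convergent case, with truncation.** Let $\ell:=\lfloor k/2\rfloor$, $\tau:=\log X_{n-\ell:n}$ and $a_0:=1/\sup I$. Let $m$ be the number of indices with $S_i\le1<T_i$, and let $\widehat H$ be the empirical df of the corresponding $S_i$. Given $\tau=t$ and $m$, these values are i.i.d. with df
$$H_t(s):=\mu(t,t+s]/\mu(t,t+1],\qquad0\le s\le1 .$$
The *window test* rejects if
$$\sup_{0\le v\le1}\Big\{v-\frac1\ell\sum_{i=1}^\ell\mathbf 1(S_i\le vT_i)\Big\}>\ell^{-1/4}, \tag{4.4}$$
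or if $m\ge1$ and
$$\inf_{a\ge a_0}\ \sup_{0\le s\le1}\Big|\widehat H(s)-\frac{e_a(s)}{e_a(1)}\Big|>\sqrt{\frac{\log(2/\alpha)}{2m}}. \tag{4.5}$$

Under (2.1), the event $\tau\ge\log u$ has probability at least $\mathbf P(\mathrm{Bin}(n,k/n)>\ell)\to1$. On this event, $S$ has a decreasing density on $(0,T]$ given $T$, so $Q_\tau(S\le vT)\ge v$. Also $H_\tau=e_a/e_a(1)$ with $a=1/\gamma_1\ge a_0$. By the DKW inequality, the conditional probabilities of (4.4) and (4.5) are at most $2e^{-2\sqrt\ell}$ and $\alpha$. The test thus belongs to $\mathcal T(k,I)$, and this bound on its level is uniform in $\mathbf G$.

Now fix $\mathbf F$, and suppose that the test accepts with probability at least $\pi_0>0$ for all large $n$. We show that $\mathbf F$ is of Pareto type.

Let $t_*$ be a median of $\nu$. By (4.1) and monotonicity, $w_t(s)\le Ce^{-\beta s/2}$ for all $t\ge t_*$. We can therefore fix a small $v>0$ such that, for all $t\ge t_*$ with $\overline\nu(t)>0$,
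$$Q_t(1<S\le vT)\le Q_t(T-S\ge1/v-1)\le v/4 .$$
For a large constant $C$ and all large $n$, the following hold together with probability greater than $1-\pi_0$:

- $\tau\ge t_*$ and $|n\overline\nu(\tau)/\ell-1|\le\ell^{-1/4}$;
- the frequencies of $\{S\le vT\}$ and $\{S\le1<T\}$ are within $\ell^{-1/4}$ of their $Q_\tau$-probabilities;
- either $m=0$ or $\sup|\widehat H-H_\tau|\le Cm^{-1/2}$.

Choose an outcome at which these hold and the test accepts, and call its threshold $t(n)$. Since (4.4) fails, $Q_{t(n)}(S\le1)\ge v/2$ for large $n$. Hence $Q_{t(n)}(S\le1<T)\ge\omega v/2$, and so $m\ge c\ell$. Since (4.5) fails, there is $a(n)\ge a_0$ with
$$\sup_{0\le s\le1}\Big|H_{t(n)}(s)-\frac{e_{a(n)}(s)}{e_{a(n)}(1)}\Big|\le C\ell^{-1/2}. \tag{4.6}$$

Drop the argument $n$, and put $h:=1/(1+a)$ and $B:=M_t(1)h/e_a(1)$. We have
$$M_t=M_t(1)H_t\ \text{ on }[0,1],\qquad M_t(1)\ge v/2,\qquad e_a(hs)=h\,e_{ah}(s),\qquad e_a(1)\le2h .$$
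So $B\ge v/4$, and (4.6) implies the hypothesis (6.1) of Lemma 6.1 with $d=1$. The lemma gives $\overline{\mathbf F}\in\mathcal{RV}(-a)$ for some finite $a\ge a_0$. Since $I$ is bounded, $a_0>0$, and $\mathbf F$ is of Pareto type. Boundedness of $I$ was used only in this last step.

**The convergent case, with complete data.** Let $\widehat H$ now be the empirical df of all $\ell$ values $S_i$. Reject if
$$\inf_{a>0}\ \sup_{s\ge0}|\widehat H(s)-1+e^{-as}|>\sqrt{\log(2/\alpha)/(2\ell)}. \tag{4.7}$$
The level follows as before. Suppose that the acceptance probability stays bounded away from zero. The same choice of an outcome gives $t(n)$ and $a(n)>0$ with $n\overline\nu(t(n))/\ell\to1$ and
$$\sup_{s\ge0}|M_{t(n)}(s)-1+e^{-a(n)s}|\le C\ell^{-1/2}.$$
This implies (6.1) with $d=0$ and $B(n)=1$. By Lemma 6.1, $\mathbf F$ is of Pareto type. $\square$

### 4.2. Proof of Theorem 2.2

If $\kappa=\infty$, then (2.2) holds. Use the window test with $a_0=0$. The preceding argument and Lemma 6.1(iii) prove (i). From now on, $\kappa<\infty$.

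**The bound for all tests.** Take $\mathbf F$ as in (ii) and put $\vartheta:=1+\xi$. Then $\mu$ has density $\xi y^{-\vartheta}$ on $[1,\infty)$. Define $t=t_n$ by $n\overline\nu(t)=k_n$. By (4.1), $\overline\nu(t)\asymp t^{-\vartheta}w(t)$, and hence $\beta t\sim\log n$.

Under $Q_t$, the variable $S$ has density $q_n(s)\propto(1+s/t)^{-\vartheta}w_t(s)$. This density converges to $\beta e^{-\beta s}$ and is bounded by $Ce^{-\beta s/2}$. Put
$$a_n:=\frac\vartheta t-\frac{2\vartheta}{\beta t^2},$$
which is positive for large $n$. On $(t,\infty)$, replace $\mu$ by the multiple of $e^{-a_ny}dy$ that leaves $\int_t^\infty w\,d\mu$ unchanged. Then normalize the whole measure, and call the resulting df $\mathbf F^{(n)}$. Its observed law coincides with $\nu$ on $(-\infty,t]$, so $\mathbf F^{(n)}\in\mathcal N_n((0,\infty))$.

Write $1+U$ for the likelihood ratio of one observed pair under $\mathbf F^{(n)}$ relative to $\mathbf F$. Then $U=0$ if $\log X\le t$. If $\log X=t+s$ with $s>0$, then
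$$1+U=\frac{e^{r_n(s)}}{\int e^{r_n}q_n},\qquad r_n(s):=\vartheta\log(1+s/t)-a_ns .$$
Let $\psi(x):=x^2/2-2x+1$, which has mean $0$ and variance $1$ under the standard exponential law. We have
$$-\frac{\vartheta s^2}{2t^2}\le r_n(s)\le\frac{2\vartheta s}{\beta t^2},\qquad(\beta t)^2r_n(s)\to\vartheta\{1-\psi(\beta s)\}.$$
In particular, $t^2|e^{r_n(s)}-1|\le C(1+s^2)e^{\beta s/12}$ for large $n$. Dominated convergence gives, with $v:=\vartheta\kappa$,
$$\mathbf E_{\mathbf F}U=0,\qquad n\mathbf E_{\mathbf F}U^2=\frac{k_n(\vartheta^2+o(1))}{(\beta t)^4}\to v^2,\qquad n\mathbf E_{\mathbf F}|U|^3=O(k_nt^{-6})\to0 .$$
By Lyapunov's theorem and a Taylor expansion, the log-likelihood ratio $L_n:=\sum_i\log(1+U_i)$ converges in law under $\mathbf F$ to $vN-v^2/2$, where $N$ is standard normal.

For every test and every $x>0$,
$$\mathbf E_{\mathbf F}\phi_n\le\mathbf E_{\mathbf F}(1-xe^{L_n})_++x\,\mathbf E_{\mathbf F^{(n)}}\phi_n .$$
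Take $x=\exp(vz_\alpha-v^2/2)$. The first term tends to $\Phi(v-z_\alpha)-x\alpha$, and the limit superior of the second is at most $x\alpha$. This proves (ii). Letting $\xi\downarrow0$ gives $\Pi\le\Phi(\kappa-z_\alpha)$. If $\kappa=0$, the constant test attains this bound.

**Tests approaching the bound.** Let $0<\kappa<\infty$, and fix $0<\eta<\alpha$. We reject when either of two tests rejects. The first is the window test with $a_0=0$ and level $\eta$. For the second, put
$$b:=\beta+\eta,\qquad r=r(n):=\lfloor(1-\eta)\kappa^2\log^4n\rfloor,\qquad\sigma:=\log X_{n-r:n}.$$
It accepts if $\sigma<t_\eta$. Otherwise, each of the $r$ log-excesses $S_i$ over $\sigma$ is treated independently in two steps.

1. Keep $S_i$ with probability $(1-\eta)e^{-bS_i}/w_\sigma(S_i)$, which is at most $1$ by (4.1).
2. Subtract an independent uniform variable on $(0,\eta)$, and keep the result if it is positive.

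Call the remaining values $Z_1,\dots,Z_m$. Given $\sigma=t$ and $m$, they are i.i.d. with density proportional to $\lambda(t+z)$, $z>0$, where
$$\lambda(x):=\int_{(x,x+\eta]}e^{-by}\mu(dy). \tag{4.8}$$
Form Greenwood's statistic
$$R:=\frac{m\sum Z_i^2}{2(\sum Z_i)^2}-1 .$$
The second test rejects if $m\ge2$ and $\sqrt mR$ exceeds its $(1-\alpha+\eta)$-quantile for exponential samples of size $m$. This quantile does not depend on the scale. It tends to $z_{\alpha-\eta}$, because the influence function of $R$ at the standard exponential law is $\psi$.

Since $r/k\to1-\eta$, the event $\sigma\ge\log u$ has probability tending to one uniformly under (2.1). On this event the $Z_i$ are exactly exponential. The combined test therefore belongs to $\mathcal T(k,(0,\infty))$.

**Power of these tests.** Fix $\mathbf F\in\mathcal A$. If the power of the window test has limit superior $1$, there is nothing to prove. Otherwise, since (2.2) holds, Section 4.1 shows that (4.6) and the conclusions of Lemma 6.1 hold. As $\mathbf F\in\mathcal A$, the limit $a$ is zero. Thus
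$$\mu(t,t+s]/\mu(t,t+1]\to s\quad\text{as }t\to\infty,\text{ for every }s>0. \tag{4.9}$$
In particular, $\mu(t,t+1]$ is a slowly varying function of $e^t$. Potter's inequalities then show that the $Q_t$-law of $S$ converges to the exponential law of rate $\beta$, and that
$$\overline\nu(t)\sim\frac{w(t)\mu(t,t+1]}{p\beta},\qquad-\log\overline\nu(t)\sim\beta t . \tag{4.10}$$
Computing the probability of surviving the two steps, we obtain
$$m/r\overset{\mathbf P}\to\pi_\eta:=(1-\eta)\,\frac\beta b\,\frac{e_b(\eta)}\eta .$$

Let $g(t):=\mathbf EZ^2/\{2(\mathbf EZ)^2\}-1$, computed for the density proportional to $\lambda(t+z)$. By Lemma 6.2, all moments of this density converge to those of an exponential law. Lyapunov's theorem and the delta method, applied conditionally on $(\sigma,m)$, give
$$\sqrt m\,\{R-g(\sigma)\}\overset{\mathcal D}\to\mathcal N(0,1). \tag{4.11}$$

Lemma 6.2 also provides a sequence of points $t\to\infty$ along which $\liminf(bt)^2g(t)\ge1$. Fix $n_0$ with $r(n_0)\ge1$. For each such $t$, take the least $n\ge n_0$ with $r(n)/n\le\overline\nu(t)$. Then $n\overline\nu(t)/r=1+O(1/n)$. By (4.10), $\log n\sim\beta t$, so $r\asymp t^4$. We claim that, along these sample sizes,
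$$\sigma-t=O_{\mathbf P}(r^{-1/2}). \tag{4.12}$$

Let $J$ be an interval of length $|J|\le1/2$ with $t$ as an endpoint. By Lemma 6.1(i), $J$ lies in a window $(t_j,t_j+1]$ with $\log n_j\asymp t$ and $a_j=o(1)$. Apply (4.6) at sample size $n_j$, where its right side is $O(t^{-2})$. This yields
$$\mu(J)\ge(|J|/2-Ct^{-2})\,\mu(t_j,t_j+1].$$
By (4.9) and (4.10), it follows that $\nu(J)\ge c(|J|-Ct^{-2})\overline\nu(t)$. On the other hand, (4.3) gives $\overline\nu(\sigma)/\overline\nu(t)=1+O_{\mathbf P}(r^{-1/2})$. These two estimates prove (4.12).

Since $g'\to0$ by Lemma 6.2, we get $g(\sigma)=g(t)+o_{\mathbf P}(r^{-1/2})$. Hence
$$\sqrt m\,g(\sigma)\ge\kappa_\eta+o_{\mathbf P}(1),\qquad\kappa_\eta:=\kappa\,(\beta/b)^2\sqrt{(1-\eta)\pi_\eta}.$$
By (4.11), the limit superior of the power is at least $\Phi(\kappa_\eta-z_{\alpha-\eta})$. This number does not depend on $\mathbf F$, and it tends to $\Phi(\kappa-z_\alpha)$ as $\eta\downarrow0$. Formula (2.3) follows.

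For (iii), omit the first of the two steps, and let the second test accept when $\sigma<\sqrt{\log n}$ instead of when $\sigma<t_\eta$. The procedure no longer involves $\mathbf G$. Given $\sigma=t\ge\sqrt{\log n}$, compare the law of $t+S_i$ with the probability measure proportional to $e^{-\beta y}\mu(dy)$ on $(t,\infty)$. Their density ratio is $1+O(e^{-\delta't})$, uniformly in $\mathbf F$. The corresponding samples are thus at total variation distance $O(re^{-\delta'\sqrt{\log n}})=o(1)$. The level and power calculations now apply with $b=\beta$ and $\pi_\eta=e_\beta(\eta)/\eta$. $\square$

### 4.3. Proof of Corollary 2.1

Let $\ell=\lfloor k/2\rfloor$ and $y:=Y_{n-\ell:n}$. Keep the pairs with $X_i\le y<Y_i$. Given $y$ and the number of these pairs, their $Y$-values are i.i.d. from $\mathbf G$ conditioned on $(y,\infty)$. Apply (4.7) at level $\alpha/2$ to their log-excesses, with $\ell$ replaced by their number; accept if there are none. Combine this with the window test at level $\alpha/2$ and $a_0=0$. Property (a) follows as in Section 4.1.

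Let $y_+\le\infty$ be the right endpoint of $\mathbf G$. We have $\mathbf F(y_+)>0$ because $p>0$. As $y\uparrow y_+$,
$$\mathbf P(Y>y)\sim p^{-1}\mathbf F(y_+)\overline{\mathbf G}(y),\qquad\mathbf P(X\le y\mid Y>y)\to1 .$$
So the number of retained pairs is $\ell(1+o_{\mathbf P}(1))$, and $n\overline{\mathbf G}(Y_{n-\ell:n})/\ell\to p/\mathbf F(y_+)$ in probability.

Suppose that the acceptance probability stays bounded away from zero. The complete-data argument of Section 4.1, applied to $\mathbf G$, shows that $\mathbf G$ is of Pareto type. Then [A1] holds, and the proof of Theorem 2.2(i) shows that $\mathbf F$ is of Pareto type. This proves (b).

If $k_n=O(\log^4n)$, take $\mathbf G$ exactly Pareto. A sequence satisfying (a) belongs to $\mathcal T(k',(0,\infty))$ for $k_n'=\lceil C\log^4n\rceil$ with $C$ large. Theorem 2.2(ii) then rules out (b). $\square$

### 4.4. Proof of Theorem 2.3

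Since $CM_n\le KS_n^2$, it suffices to treat $CM_n$. Let $\tau=\log X_{n-k:n}$, and put
$$\widehat w(s):=\frac{\overline{\mathbf G}_{\widehat\theta}(e^{\tau+s})}{\overline{\mathbf G}_{\widehat\theta}(e^\tau)},\qquad\widehat M(s):=\frac1k\sum_{i=1}^k\frac{\mathbf 1(S_i\le s)}{\widehat w(S_i)} .$$
Note that $\widehat M(\infty)\ge1$. From $\overline\nu\le w/p$, (4.1) and (4.3), we get $\tau=O_{\mathbf P}(\log n)$. Thus [A2] and [A3] give
$$\sup_{0\le s\le1}|\widehat w(s)/w_\tau(s)-1|=O_{\mathbf P}(n^{-1/2}\log n)=o_{\mathbf P}(k^{-1/2}).$$
On $[0,1]$, the function $1/w_\tau$ is monotone and bounded by $1/\omega$. Integration by parts and the DKW inequality therefore yield
$$\sup_{0\le s\le1}|\widehat M(s)-M_\tau(s)|=O_{\mathbf P}(k^{-1/2}). \tag{4.13}$$

Put $a:=1/\widehat\gamma_1$, $h:=1/(1+a)$ and $B:=ah\,\widehat M(\infty)$. Restricting the integral in (1.2) to $x=e^{hs}$, $0\le s\le1$, gives
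$$CM_n\ge k\,e^{-1}(ah)^3\int_0^1\big\{\widehat M(hs)/B-e_{ah}(s)\big\}^2ds .$$
If $\widehat\gamma_1\le K$, then $B\ge ah\ge1/(K+1)$.

Suppose that the event $\{CM_n\le K,\widehat\gamma_1\le K\}$ has probability bounded away from zero for large $n$. Choose an outcome in it at which (4.3) and (4.13) hold with a large fixed constant. The Cauchy–Schwarz inequality gives (6.1) with $\ell_n=k_n$ and $a(n)\ge1/K$. By Lemma 6.1, $\mathbf F$ is of Pareto type, a contradiction. $\square$

## 5. Conclusion

Under [A1] and [A2], and in the range $\gamma_1<\gamma_2$, the series (2.2) decides whether a test with uniform level can detect every non-Pareto-type tail along a subsequence of sample sizes. For an unrestricted tail index, the critical sample fraction is $\log^4n$ and the maximin power is $\Phi(\kappa-z_\alpha)$. A parametric truncation model improves neither threshold, since the impossibility results allow $\mathbf G$ to be known and the window test does not use it. For $0<\kappa<\infty$, our tests come arbitrarily close to the maximin power. We have not shown that a single sequence of tests attains it.

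## 6. Appendix

The first lemma shows that local Pareto fits with summable errors force regular variation. No density is assumed.

**Lemma 6.1.** *Let $d=1$ under [A1], and $d=0$ for complete data. Let $(\ell_n)$ satisfy [A2] and (2.2). Suppose that for all large $n$ there are numbers $t(n)$, $a(n)\ge0$ and $B(n)\ge c$ such that $d+a(n)>0$, the ratio $n\overline\nu(t(n))/\ell_n$ has a finite positive limit, and*
$$\int_0^1\Big|\frac{M_{t(n)}(h(n)s)}{B(n)}-e_{a(n)h(n)}(s)\Big|\,ds\le C\ell_n^{-1/2},\qquad h(n):=\frac1{d+a(n)}. \tag{6.1}$$
*Then there are $a\in[0,\infty)$ and indices $n_j$ for which the following hold, with $t_j:=t(n_j)$, $a_j:=a(n_j)$ and $h_j:=h(n_j)$.*

*(i) $a_j\to a$ and $d+a>0$. For large $j$, we have $t_j\asymp\log n_j\asymp j$ and $0<t_{j+1}-t_j\le h_j/4$.*

*(ii) $\mu(t,t+s]/\mu(t,t+1]\to e_a(s)/e_a(1)$ as $t\to\infty$, for every $s>0$, and $\overline{\mathbf F}\in\mathcal{RV}(-a)$.*

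*(iii) If $\ell_n/\log^4n\to\infty$, then $a>0$.*

**Proof.** For a small $\eta>0$ to be chosen, let $n_j$ be the first large $n$ with $\log(n/\ell_n)\ge j\eta$. The sequence $\log(n/\ell_n)$ is of order $\log n$, and its increments tend to zero. Hence
$$\log n_j\asymp j,\qquad\overline\nu(t_{j+1})/\overline\nu(t_j)\to e^{-\eta}.$$
The numbers $\varepsilon_j:=\ell_{n_j}^{-1/2}$ are nonincreasing. Since $n_j\ge e^{j\eta}$, they are summable by (2.2) and Cauchy condensation.

In (6.1), the function $M$ is at most $1/\omega$ and $a(n)h(n)\le1$. So (6.1) also bounds $B(n)$ from above, and $B(n)\asymp1$. Put
$$\rho_j:=\frac{B(n_j)\,p\,\overline\nu(t_j)}{w(t_j)h_j},\qquad f_j(x):=\rho_je^{-a_j(x-t_j)},\qquad E_j(x):=\Big|\mu(t_j,x]-\int_{t_j}^xf_j\Big|.$$
By (4.2), inequality (6.1) becomes
$$\int_{t_j}^{t_j+h_j}E_j(x)\,dx\le C\varepsilon_j\rho_jh_j^2. \tag{6.2}$$

*Step 1: consecutive windows overlap.* In (6.1), the first function is nonnegative and nondecreasing, while the second is 1-Lipschitz and vanishes at zero. A discrepancy of size $x\le1/4$ at a point of $[0,3/4]$ therefore contributes at least $x^2/2$ to the integral. Thus, uniformly over intervals $J\subset W_j:=(t_j,t_j+3h_j/4]$,
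$$\mu(J)=\int_Jf_j+o(\rho_jh_j). \tag{6.3}$$
On $W_j$ we have $e^{-1}\le f_j/\rho_j\le1$ and $\omega\le w/w(t_j)\le1$. Hence
$$c_1|J|/h_j-o(1)\le\nu(J)/\overline\nu(t_j)\le C_1|J|/h_j+o(1), \tag{6.4}$$
with $c_1,C_1$ independent of $\eta$. Choose $\eta$ so that $1-e^{-\eta}<c_1/4$. Since $\nu(t_j,t_{j+1}]/\overline\nu(t_j)\to1-e^{-\eta}$, we obtain, for large $j$,
$$ch_j\le\Delta_j:=t_{j+1}-t_j\le h_j/4 .$$

The interval $J_j:=(t_{j+1},t_{j+1}+\tfrac12\min(h_j,h_{j+1})]$ lies in both $W_j$ and $W_{j+1}$. The lower bound in (6.4) for the shorter window gives $\nu(J_j)\ge c\overline\nu(t_j)$. The upper bound for the longer window then gives $|J_j|\ge c\max(h_j,h_{j+1})$. Together with (6.3), this shows that
$$h_j\asymp h_{j+1}\asymp|J_j|,\qquad\rho_jh_j\asymp\mu(J_j)\asymp\rho_{j+1}h_{j+1}.$$

*Step 2: consecutive fits agree.* Let $l:=|J_j|/3$. Averaging (6.2), we find a point $x$ in the first third of $J_j$ such that $E_j+E_{j+1}\le C\varepsilon_j\rho_jh_j$ at each of $x$, $x+l$ and $x+2l$. Over each of $(x,x+l]$ and $(x+l,x+2l]$, the integrals of $f_{j+1}$ and $f_j$ therefore have ratio $1+O(\varepsilon_j)$. Dividing the two ratios gives
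$$|a_{j+1}-a_j|\,l=O(\varepsilon_j).$$
By the mean value theorem, the affine function $\log(f_{j+1}/f_j)$ is $O(\varepsilon_j)$ at some point of $[x,x+l]$. Its slope is $O(\varepsilon_j/l)$, so it is also $O(\varepsilon_j)$ at $t_{j+1}$. Since $l\asymp1/(d+a_j)$, we have proved that
$$\Big|\log\frac{d+a_{j+1}}{d+a_j}\Big|\le C\varepsilon_j,\qquad\log\frac{\rho_{j+1}}{\rho_j}=-a_j\Delta_j+O(\varepsilon_j). \tag{6.5}$$
As $\sum\varepsilon_j<\infty$, the sequence $d+a_j$ has a finite positive limit $d+a$, and
$$|a_j-a|\le C\sum_{i\ge j}\varepsilon_i. \tag{6.6}$$
In particular $\Delta_j\asymp h_j\asymp1$, so $t_j\asymp j$. This proves (i).

*Step 3: regular variation.* Define $f:=f_j$ on $(t_j,t_{j+1}]$. An interval of fixed length meets a bounded number of these pieces. By (6.5), $f(t+s)/f(t)\to e^{-as}$ locally uniformly in $s\ge0$. By (6.3), $\mu(t,t+s]/f(t)\to e_a(s)$, which gives the first assertion of (ii). It also gives
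$$\mu(t+s,t+s+1]/\mu(t,t+1]\to e^{-as}.$$
Summing numerators and denominators over $t,t+1,t+2,\dots$ yields $\overline\mu(t+s)/\overline\mu(t)\to e^{-as}$. This completes (ii).

*Step 4: finiteness of the mass.* Suppose that $\ell_n/\log^4n\to\infty$ and $a=0$. Then $\varepsilon_j=o(j^{-2})$, and $a_j=o(1/j)$ by (6.6). From (6.5), $\log\rho_j=o(\log j)$, so $\sum\rho_j=\infty$. But $\mu(t_j,t_{j+1}]\asymp\rho_j$ by (6.3), and $\mu$ is finite. This contradiction proves (iii). $\square$

The second lemma is the source of the constant in (2.3).

**Lemma 6.2.** *Let $\mu$ be an atomless probability measure satisfying (4.9). For $b,\eta>0$, define $\lambda$ by (4.8). Let $Z$ have density proportional to $\lambda(t+z)$, $z>0$, and put $g(t):=\mathbf EZ^2/\{2(\mathbf EZ)^2\}-1$. As $t\to\infty$, all moments of $Z$ converge to those of the exponential law of rate $b$. Moreover,*
$$g'(t)\to0\qquad\text{and}\qquad\limsup_{t\to\infty}\,(bt)^2g(t)\ge1 .$$

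**Proof.** The function $\lambda$ is continuous. By (4.9), $\lambda(t)\sim e_b(\eta)e^{-bt}\mu(t,t+1]$, so $\lambda(t+z)/\lambda(t)\to e^{-bz}$. Potter's inequalities and dominated convergence give
$$\lambda_i(t):=\int_0^\infty\frac{z^i}{i!}\lambda(t+z)\,dz\sim b^{-i-1}\lambda(t),\qquad i=0,1,2,\dots$$
This proves the convergence of the moments.

We have $\lambda_0'=-\lambda$, $\lambda_1'=-\lambda_0$ and $\lambda_2'=-\lambda_1$. This yields an identity familiar from the theory of residual life,
$$g=\frac{\lambda_0\lambda_2}{\lambda_1^2}-1=\Big(\frac{\lambda_2}{\lambda_1}\Big)'.$$
It also yields
$$\frac{g'}{1+g}=-\frac\lambda{\lambda_0}-\frac{\lambda_1}{\lambda_2}+2\frac{\lambda_0}{\lambda_1}\to0 .$$
Since $g\to0$, we get $g'\to0$.

Suppose that $g(t)\le\chi/(bt)^2$ for some $0<\chi<1$ and all large $t$. As $\lambda_2/\lambda_1\to1/b$, integration over $(t,\infty)$ gives
$$\frac{\lambda_2(t)}{\lambda_1(t)}\ge\frac1b-\frac\chi{b^2t}.$$
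Thus $-(\log\lambda_2)'=\lambda_1/\lambda_2\le b+1/t$ for large $t$. A second integration gives $\lambda_2(t)\ge ce^{-bt}/t$, and therefore $\mu(t,t+1]\ge c/t$. This is impossible, because $\int_{\mathbb R}\mu(t,t+1]\,dt=1$. $\square$
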